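# Worst-Case Analysis of (1+1) EA-m and RLS-m+: The Cost of Clearing Memory and the Gilbert–Varshamov Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The (1+1) EA-m and RLS-m+ of Sung and Yuen store the points they evaluate, but clear their memory after every improvement. Without clearing, neither would need more than $2^n$ evaluations on $n$ bits. This paper asks how slow clearing can make them, in the worst case over all fitness functions. Both have expected runtime $O(2.31^n)$ on every pseudo-Boolean function. Both can nevertheless be slower than random search by a superpolynomial factor, which is at least $e^{(1/2-o(1))\sqrt n}$ for RLS-m+ and $n^{\Omega(\log n)}$ for the (1+1) EA-m. For their natural versions over an alphabet of fixed size $q$, the upper limit of the $n$th root of the worst-case expected runtime is $(2-o(1))q$ as $q\to\infty$. The main result holds for every $q\ge2$ and either algorithm: the worst-case expected runtime is $q^{n+o(n)}$ if and only if the Gilbert–Varshamov bound is asymptotically tight for $q$-ary codes. Hence clearing costs an exponential factor, for infinitely many $n$, whenever $q\ge49$ is a square prime power. For bit strings, whether it does so is equivalent to a long-standing open problem in coding theory.

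**Keywords**

(1+1) EA, randomized local search, memory, worst-case expected runtime, error-correcting codes.

## 1 Introduction

A search heuristic can save fitness evaluations by remembering where it has been. Nonrevisiting algorithms keep their whole history (Yuen and Chow, 2009). Sung and Yuen (2011) analyzed a cheaper design, in which the history is discarded whenever the fitness improves. Their algorithms, the (1+1) EA-m and RLS-m+, solve JUMP and PEAK in expected time $O(2^n)$, the order of random search. By comparison, the worst-case expected runtime of the ordinary (1+1) EA is $\Theta(n^n)$ (Droste et al., 2002).

On those examples, a run crosses at most one large gap. If it crosses many, the same region may be searched over and over. It is therefore natural to ask whether memory that is cleared at each improvement keeps these algorithms close to exhaustive search on *every* function. To our knowledge, this question has not been studied. The closest results bound the time for one improvement in terms of the distance to a better point. They are Lemma 1 of Sung and Yuen (2011) and, for the related method of stagnation detection, Theorem 3 of Rajabi and Witt (2021). Multiplying the largest such time by the number of fitness values gives only about $4^n$.

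We show that the answer is governed by error-correcting codes. The Gilbert–Varshamov (GV) bound is the code size guaranteed by greedy selection. Over some large alphabets, it can be exceeded exponentially (Tsfasman et al., 1982). For binary codes of linear distance, polynomial improvements are known (Jiang and Vardy, 2004), but an exponential improvement has been neither found nor excluded. This remains so after the recent improvements of the upper bounds of McEliece et al. (1977); see Alrabiah and Guruswami (2026) and Barg (2026).

One direction of the connection is simple. The points at which a run faces a large gap form a code, so a slow run yields a good code. A similar packing argument underlies the analysis of the nearest neighbor tour by Rosenkrantz et al. (1977). The converse is harder. In a good code, a point may have exponentially many nearest better points, and a random choice among them may skip most of the code. We must therefore guide the algorithm from codeword to codeword without shortening the gaps. Our constructions descend from long path functions (Horn et al., 1994) and circuit codes (Klee, 1967). Unlike those paths, ours contain long jumps, and the balls searched before the jumps overlap heavily.

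Section 2 gives definitions, and Section 3 presents three lemmas. Section 4 bounds the cost of clearing on every function. Section 5 gives unconditional lower bounds. Section 6 proves the equivalence with the GV problem, and Section 7 concludes.

## 2 Algorithms and Basic Properties

Fix $q\ge2$, let $\Sigma=\mathbb Z_q$, and consider maximizing $f:\Sigma^n\to\mathbb R$, where $n\ge3$. Write $d(x,y)$ for the Hamming distance and $\mathcal B_r(X)$ for the set of points within distance $r$ of a set $X$. A ball of radius $r$ has size
$$V(n,r)\triangleq\sum_{j\le r}\binom nj(q-1)^j.$$

*Standard mutation* changes each position independently with probability $1/n$, to a uniformly chosen different symbol. It thus produces $z$ from $x$ with probability proportional to $\lambda^{d(x,z)}$, where
$$\lambda\triangleq\frac1{(n-1)(q-1)}.$$
For $q=2$, the following are exactly the algorithms of Sung and Yuen (2011).

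**The (1+1) EA-m and RLS-m+**

1. Choose $x$ uniformly from $\Sigma^n$.
2. Let $\mathcal S:=\{x\}$.
3. Draw $z\notin\mathcal S$. The (1+1) EA-m repeats standard mutation of $x$ until the result is outside $\mathcal S$. RLS-m+ chooses uniformly among the points outside $\mathcal S$ that are nearest to $x$.
4. Evaluate $z$. If $f(z)>f(x)$, let $x:=z$ and go to step 2. Otherwise, add $z$ to $\mathcal S$ and go to step 3.

The evaluations made with the same current point form a *stage*, and the sequence of current points is the *trajectory*. For nonoptimal $x$, let $\operatorname{gap}(x)$ be the distance to a nearest strictly better point.

The runtime $T$ counts the evaluations until an optimum is found, excluding the initial one. Let $D$ count the *distinct* points evaluated by then, including the initial one. A previously evaluated point is never an improvement. Hence $D-1$ is distributed as the runtime of the same algorithm with a memory that is never cleared.

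**DEFINITION 1:** *For either algorithm, the worst-case expected runtime, its growth rate, and the cost of clearing are*
$$W(n)\triangleq\max_fE[T],\qquad \beta_q\triangleq\limsup_{n\to\infty}W(n)^{1/n},\qquad \Pi(n)\triangleq\max_f\frac{E[T]}{E[D]}.$$

We have
$$(q^n-1)/2\le W(n)\le q^n\,\Pi(n).\tag{1}$$
The upper bound holds because $D\le q^n$. The lower bound is the expected runtime on PEAK (Sung and Yuen, 2011, Theorem 12), whose proof applies to any $q$.

Let $A(n,r)$ be the largest size of a subset of $\Sigma^n$ with pairwise distances at least $r$. The GV bound states that $A(n,r)\ge q^n/V(n,r-1)$. The largest factor by which it is exceeded is
$$\Gamma(n)\triangleq\max_{1\le r\le n}\frac{A(n,r)\,V(n,r-1)}{q^n}.$$
Let $h(x)=x\log_q(q-1)-x\log_qx-(1-x)\log_q(1-x)$ for $x\le1-1/q$, and let $h(x)=1$ for larger $x$. Then $V(n,xn)=q^{nh(x)+o(n)}$, uniformly in $x$.

**DEFINITION 2:** *Let $R_q(\delta)\triangleq\limsup_n\frac1n\log_qA(n,\lceil\delta n\rceil)$ and*
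$$\gamma_q\triangleq\sup_{0<\delta<1-1/q}\big(R_q(\delta)+h(\delta)-1\big)\ \ge0.$$
*The GV bound is asymptotically tight if $\gamma_q=0$.*

We use two classical bounds. McEliece et al. (1977) proved that
$$R_2(\delta)\le h\big(\tfrac12-\sqrt{\delta(1-\delta)}\big).\tag{2}$$
For a square prime power $q$, the bound of Tsfasman et al. (1982) is
$$R_q(\delta)\ge1-\delta-\frac1{\sqrt q-1}.\tag{3}$$
It gives $\gamma_q>0$ for every such $q\ge49$.

## 3 Three Useful Lemmas

The first lemma says that a stage of either algorithm essentially searches a ball. For nonoptimal $x$, put
$$w(x)\triangleq\sum_{y:f(y)>f(x)}\lambda^{d(x,y)}.$$
For RLS-m+, let $\kappa(x)=\operatorname{gap}(x)$. For the (1+1) EA-m, let $\kappa(x)$ be the least $r\ge1$ with $\lambda^r\le w(x)$. In both cases, $\kappa(x)\le\operatorname{gap}(x)$.

**LEMMA 1:** *Condition on any trajectory that contains the nonoptimal point $x$.*

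*(a) The stage at $x$ has expected length at most $2V(n,\kappa(x))$.*

*(b) Every $z$ with $0<d(x,z)<\kappa(x)$ is evaluated in that stage with probability at least $1/2$.*

PROOF: For RLS-m+, both statements follow from the definition.

A stage of the (1+1) EA-m is a sequence of independent mutations, stopped at the first improvement, with repetitions deleted. It ends at the better point $y$ with probability $\lambda^{d(x,y)}/w(x)$, independently of the preceding unsuccessful mutations. Hence, given the trajectory, a nonimproving point $z\ne x$ is evaluated with probability
$$\frac{\lambda^{d(x,z)}}{\lambda^{d(x,z)}+w(x)}.$$
This is the calculation in Theorem 14 of Sung and Yuen (2011), and it proves (b).

For (a), let $r=\kappa(x)$ and $S_j=\binom nj(q-1)^j$. For $j\ge1$,
$$\frac{\lambda S_{j+1}}{S_j}=\frac{n-j}{(j+1)(n-1)}\le\frac12.$$
The expected length is therefore at most $V(n,r)+\sum_{j>r}S_j\lambda^{j-r}\le V(n,r)+S_r$. □

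The second lemma limits the overlap of the balls around any code.

**LEMMA 2:** *If $X\subseteq\Sigma^n$ has pairwise distances at least $r$, where $1\le r\le n$, then*
$$|X|\,V(n,r-1)\le\Gamma(n)\,|\mathcal B_{r-1}(X)|.$$

PROOF: In a vertex-transitive graph, an independent set $X$ with closed neighborhood $N[X]$ has $|X|/|N[X]|$ at most the independence number divided by the number of vertices (Zhang, 2011, Proposition 2.3). Join distinct points of $\Sigma^n$ whose distance is less than $r$. We obtain $|X|\le|\mathcal B_{r-1}(X)|\,A(n,r)/q^n$. □

Our lower bounds on expected runtimes all use the following structure.

**DEFINITION 3:** *Let $G_1,\dots,G_M$, where $M\ge4$, be disjoint nonempty lists of distinct points, indexed cyclically. The last point $\ell_i$ of the segment $G_i$ is its peak. Let $x^+$ be the successor of $x$ in the cyclic concatenation of the lists. The lists form a circuit of radius $r$ and margin $g$, for integers $r>g\ge0$, if the following hold for all $i$.*

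- *(C1) $d(x,y)>d(x,x^+)+g$ for $x\in G_i\setminus\{\ell_i\}$ and $y\in G_j$ with $j\ne i$.*
- *(C2) $d(\ell_i,y)>d(\ell_i,\ell_i^+)+g$ for $y\in G_j$ with $j\notin\{i,i+1\}$.*
- *(C3) $d(\ell_i,y)\ge r$ for $y\in G_{i+1}$.*

**LEMMA 3:** *If $\Sigma^n$ contains such a circuit, with point set $P$, then RLS-m+ satisfies*
$$W(n)\ge\tfrac1{16}\,M\,V(n,r-g-1).$$
*The same holds for the (1+1) EA-m if $|P|^2\lambda^g\le1/2$.*

PROOF: Choose $k$ uniformly from $\{1,\dots,M\}$. For $x\in P$, let $f_k(x)\ge1$ be the position of $x$ in the concatenation $G_{k+1},G_{k+2},\dots,G_k$. For $x\notin P$, let $f_k(x)=-d(x,P)$.

The first evaluated point of $P$ becomes the current point, and the run up to that moment does not depend on $k$. So the number of segments after the one entered is uniform on $\{0,\dots,M-1\}$.

Call a later move *legal* if it leads from a nonpeak to the same segment, or from a peak to the next segment. By (C1) and (C2), every move of RLS-m+ is legal. A move of the (1+1) EA-m is illegal with probability at most $|P|\lambda^g$, and there are at most $|P|$ moves. Thus, for every entry point and every $k$, all moves are legal with probability at least $1/2$. In that event, every remaining peak is visited. The expected number of nonoptimal peaks visited is therefore at least $(M-1)/4\ge M/8$.

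By (C2) and (C3), such a peak $\ell$ has gap at least $r$. For the (1+1) EA-m, this gives $w(\ell)\le|P|\lambda^r<\lambda^{r-g}$. Hence $\kappa(\ell)\ge r-g$ for both algorithms. By Lemma 1(b), and counting its final evaluation, the stage at $\ell$ has conditional expected length at least $V(n,r-g-1)/2$. The bound thus holds on average over $k$, and so for some $f_k$. □

The extra condition holds for large $n$ whenever $g=\Omega(n/\sqrt{\log n})$, since $|P|\le q^n$.

## 4 Arbitrary Functions

We first compare cleared and permanent memory on the same function. Let $H_n$ be the $n$th harmonic number.

**THEOREM 1:** *For either algorithm and every fitness function,*
$$E[T]\le4qnH_n\,\Gamma(n)\,E[D].$$

PROOF: Condition on the trajectory, and write $E'$ for the conditional expectation. Let $X_r$ consist of its nonoptimal points with $\kappa(x)=r$. Of two points in $X_r$, the later is better than the earlier, whose gap is at least $r$. So $X_r$ has pairwise distances at least $r$.

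By Lemma 1(b), $|\mathcal B_{r-1}(X_r)|\le2E'[D]$. Also,
$$\frac{V(n,r)}{V(n,r-1)}\le1+\frac{(q-1)(n-r+1)}r\le\frac{qn}r.$$
Lemmas 1(a) and 2 now give
$$E'[T]\le\sum_{r=1}^n2|X_r|V(n,r)\le\sum_{r=1}^n\frac{2qn}r\,\Gamma(n)\,|\mathcal B_{r-1}(X_r)|\le4qnH_n\Gamma(n)E'[D].$$
Averaging over trajectories completes the proof. □

**COROLLARY 1:** *The following hold for either algorithm.*

*(a) $\Pi(n)\le q^{\gamma_qn+o(n)}$.*

*(b) $\beta_q\le2q-1$.*

*(c) For $q=2$, we have $\Pi(n)=O(2^{0.202n})$ and $W(n)=O(2.31^n)$.*

PROOF: (a) It suffices to bound $\Gamma(n)$. Let $r_n$ attain its maximum, and consider any subsequence on which $r_n/n\to\delta$. If $\delta=0$, then $\Gamma(n)\le V(n,r_n)=q^{o(n)}$. Otherwise, for every $0<\delta'<\min\{\delta,1-1/q\}$, the upper limit of $\frac1n\log_q\Gamma(n)$ on this subsequence is at most
$$R_q(\delta')+h(\delta)-1\le\gamma_q+h(\delta)-h(\delta').$$
Now let $\delta'$ increase to $\min\{\delta,1-1/q\}$.

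(b) The Singleton bound $A(n,r)\le q^{n-r+1}$ gives $\Gamma(n)\le\sum_j\binom nj(1-1/q)^j=(2-1/q)^n$. Apply Theorem 1 and (1).

(c) The function
$$\phi(u)\triangleq h\Big(\frac{1-\sqrt u}2\Big)=1-\sum_{k\ge1}\frac{u^k}{2k(2k-1)\ln2}$$
is concave on $[0,1]$. With $u=(1-2\delta)^2$, inequality (2) yields
$$R_2(\delta)+h(\delta)\le\phi(1-u)+\phi(u)\le2\phi(1/2)<1.202.$$
Apply (a) and (1), noting that $2^{1.202}<2.31$. □

Sung and Yuen (2011) suggest implementing RLS-m+ with a pseudorandom generator. Once the seed is fixed, the algorithm is deterministic, and Theorem 1 is tight up to a polynomial factor.

**THEOREM 2:** *If the initial point and all choices of RLS-m+ are fixed by a deterministic rule, then its worst-case runtime lies between $\Gamma(n)q^n/2$ and $4qnH_n\Gamma(n)q^n$.*

PROOF: The proof of Theorem 1 applies unchanged. For the lower bound, let $r$ attain $\Gamma(n)$. Take a code $C$ of size $A(n,r)$ and distance at least $r$, translated to contain the initial point. Give all other points fitness 0. Give the codewords the values $1,2,\dots$ in the order in which the algorithm first evaluates them. This defines a function on which there are $|C|-1\ge|C|/2$ stages, each of length at least $V(n,r-1)$. □

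This adversary must know the algorithm's choices in advance. From now on, the choices are random and the function is fixed before the run.

## 5 Hard Multimodal Functions

We give three circuits. The first two show that, on bit strings, both algorithms can be superpolynomially slower than random search. The third shows that Corollary 1(b) is asymptotically tight for large alphabets.

### 5.1 The Snake Circuit

**THEOREM 3:** *For $q=2$, RLS-m+ has $W(n)\ge2^ne^{(1/2-o(1))\sqrt n}$.*

PROOF: Let $t=\lfloor\sqrt n/4\rfloor$ and $m=n-2t-2$. Take a prime $p\ge m$ with $p=(1+o(1))n$.

We use a code in the manner of Graham and Sloane (1980). Identify the $m$ coordinates with distinct residues modulo $p$, and classify their subsets by size and by the first $t$ power sums. If distinct subsets $X,Y$ lie in the same class, then $|X\setminus Y|=|Y\setminus X|>t$. Otherwise Newton's identities would make these two disjoint sets equal. Some class is therefore a code of distance at least $2t+2$ and size at least $2^m/((m+1)p^t)$.

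The $m$-cube contains an induced cycle $Z$ with $\Omega(2^m)$ vertices (Abbott and Katchalski, 1991). By averaging, some translate of the code has $M=\Omega(2^m/(mp^t))$ words on $Z$. List them cyclically as $c_1,\dots,c_M$.

Let $z_1,\dots,z_k$ be the vertices of $Z$ strictly between $c_{i-1}$ and $c_i$, so that $k\ge2t+1$. In $\{0,1\}^m\times\{0,1\}^2\times\{0,1\}^{2t}$, let $G_i$ be
$$(c_{i-1},01,\mathbf0),\ (z_1,01,\mathbf0),\ (z_1,00,\mathbf0),\dots,(z_k,00,\mathbf0),\ (z_k,10,\mathbf0),$$
followed by $(c_i,10,1^j0^{2t-j})$ for $j=0,\dots,2t$, and finally $\ell_i=(c_i,11,\mathbf1)$.

Steps within a segment have length one. Consider two points in different segments. If their first components agree, then one is $(c_i,01,\mathbf0)$, and the other is $\ell_i$ or has middle component $10$. They are not adjacent. If their first components differ, adjacency would require these to be consecutive on $Z$ and the other components to agree. By construction, every such pair lies in one segment. This proves (C1) with $g=0$.

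Next, $d(\ell_i,\ell_i^+)=2t+1$. Every other circuit point outside $G_i$ has a first component different from $c_i$. Either that component is a codeword, or the point ends in $\mathbf0$ and has a middle component different from $11$. In both cases its distance from $\ell_i$ is at least $2t+2$. So (C2) and (C3) hold with $r=2t+1$.

Lemma 3 and Stirling's formula give
$$\frac{W(n)}{2^n}\ge n^{-O(1)}\frac{\binom n{2t}}{(4p)^t}\ge n^{-O(1)}\Big(\frac{e^2n^2}{16t^2p}\Big)^t=e^{(2-o(1))t}.\qquad\square$$

### 5.2 The Hadamard Circuit

The snake circuit has no margin, so Lemma 3 does not apply to it for the (1+1) EA-m. We instead use far fewer peaks, with gaps close to $n/2$.

**THEOREM 4:** *For $q=2$, both algorithms have $W(n)\ge2^n\,n^{(1/32-o(1))\ln n}$.*

PROOF: Let $Q$ be the power of two with $\sqrt n\le Q<2\sqrt n$. Put $k=\lfloor n/Q\rfloor-1$, $m=kQ$, and $t=\lfloor(\ln n)/8\rfloor$. Then $k\le Q$ and $Q\le n-m<2Q$.

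We concatenate a Reed–Solomon code with a Hadamard code, as in Alon et al. (1992). Evaluate each polynomial of degree at most $t$ over $\mathbb F_Q$ at $k$ fixed points. Replace each value by the $Q$ bits obtained by applying all $\mathbb F_2$-linear functionals to it. A nonzero value yields $Q/2$ ones. The result is a binary linear code of length $m$, size $M=Q^{t+1}$, and distance $r=(k-t)Q/2$.

The nonzero multiples of the Lagrange polynomials on $t+1$ of the points give words of weight exactly $r$, and these span the code over $\mathbb F_2$. Choose a basis among them and run through its linear combinations in Gray code order. This lists the code cyclically as $c_1,\dots,c_M$ with $d(c_i,c_{i+1})=r$.

Let $g=2t+4$. Choose tags $\tau_1,\dots,\tau_M\in\{0,1\}^{n-m}$ at pairwise distances greater than $g$. Repeating each binary digit of $i$ exactly $g+1$ times achieves this with $O(\log^3n)$ bits. Set
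$$G_i=\big((c_i,\tau_i),\ (c_i,\tau_{i+1})\big).$$
Different segments are at least $r>2Q+g$ apart, which gives (C1) and (C3). The successor of $\ell_i$ is at distance $r$. Points outside $G_i\cup G_{i+1}$ differ from $\ell_i$ in both codeword and tag, which gives (C2). For large $n$,
$$|P|^2\lambda^g\le4(4n)^{t+1}(n-1)^{-2t-4}\le\tfrac12.$$

Finally, $r-g-1\ge n/2-(t+3)\sqrt n$. Using $\binom nj\ge2^{nh(j/n)}/(n+1)$ for $j\le n/2$ and expanding $h$ at $1/2$, we get $V(n,r-g-1)\ge2^ne^{-2t^2-O(\log n)}$. Since $M\ge n^{t/2}$, the claim follows from Lemma 3. □

### 5.3 Large Alphabets

With a large alphabet, we can afford to reserve one symbol for the paths between codewords.

**THEOREM 5:** *For either algorithm, $\beta_q=(2-o(1))q$ as $q\to\infty$.*

PROOF: The upper bound is Corollary 1(b). Fix $q\ge26$, and let $p$ be the largest prime with $p^2<q$. By (3), for infinitely many $m$ there is a code $C\subseteq(\Sigma\setminus\{0\})^m$ of distance at least $\lceil m/2\rceil$ and size
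$$M\ge p^{(1-2/(p-1))m-o(m)}.$$
Put $g=\lceil m/\sqrt{\log m}\rceil$ and $r=\lceil m/2\rceil-g-1$. Let $\pi(c)$ consist of the last $m-r$ symbols of $c$. The map $\pi$ is injective on $C$. Order the codewords so that $\pi(c_1),\dots,\pi(c_M)$ increase lexicographically.

Let $Z_i$ be the path from $\pi(c_{i-1})$ to $\pi(c_i)$ that corrects the differing symbols from left to right. For $i\ne1$, every word of $Z_i$ except the first has a prefix whose first occurrence in the ordered list is in $\pi(c_i)$. A word therefore lies on at most $m+2$ paths. Consequently, each path comes within distance $g+1$ of at most $m(m+2)V(m,g+1)=q^{o(m)}$ others.

A ball of radius $g+1$ in at most $m$ coordinates has $q^{o(m)}$ points. We can thus greedily choose tags $\tau_i\in\Sigma^L$, with $L=o(m)$, such that
$$d(z,z')+d(\tau_i,\tau_j)>g+1\quad\text{for all }z\in Z_i,\ z'\in Z_j,\ i\ne j.\tag{4}$$

Let $n=m+L$. The segment $G_i$ first runs through $(0^r,z,\tau_i)$ for $z\in Z_i$. It then replaces the $r$ leading zeros, one at a time, by the symbols of $c_i$, reaching $(c_i,\tau_i)$. It ends at $\ell_i=(c_i,\tau_{i+1})$.

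Consider any tag $\tau$ and any $y\in G_j$ with $j\ne i$. Since $c_i$ contains no zero,
$$d\big((c_i,\tau),y\big)\ \begin{cases}=r+d(\pi(c_i),z)+d(\tau,\tau_j)&\text{if }y=(0^r,z,\tau_j),\\ \ge d(c_i,c_j)>r+g&\text{otherwise.}\end{cases}\tag{5}$$
This gives (C3) and $d(\ell_i,\ell_i^+)=r$. As $\pi(c_i)\in Z_{i+1}$, relations (4) and (5) give (C2).

For (C1), the step from $(c_i,\tau_i)$ has length at most $L<r-g$, so (5) suffices. Every other nonpeak has a step of length one. It is more than $g+1$ from the nonpeaks of other segments by (4), and at least $r$ from their peaks by (5).

Since $V(n,r-g-1)=(2\sqrt{q-1})^{n+o(n)}$, Lemma 3 gives
$$\beta_q\ge2\sqrt{q-1}\;p^{1-2/(p-1)}.$$
By the prime number theorem, $p/\sqrt q\to1$, so the right-hand side is $(2-o(1))q$. □

## 6 The General Case

We now show that *any* exponential improvement on the GV bound, however small and over any alphabet, can be turned into a hard function.

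**THEOREM 6:** *Fix $q\ge2$ and either algorithm. The following are equivalent.*

*(a) The GV bound is asymptotically tight for $q$-ary codes.*

*(b) $\Pi(n)\le q^{o(n)}$.*

*(c) $W(n)=q^{n+o(n)}$.*

Reserving a symbol is now too expensive. Instead, we find the radius at which the balls around the codewords begin to overlap exponentially. We add coordinates and place the connecting paths in a layer that the search around a peak covers only up to that radius. Random translates of this arrangement then fill the space. The paths pass through random intermediate points, as in Valiant and Brebner (1981). Consecutive paths are separated by alternating padding, a device also used by Fathollahi and Wootters (2024).

PROOF: Corollary 1(a) shows that (a) implies (b), and (1) shows that (b) implies (c). We assume $\gamma_q>0$ and prove $\beta_q>q$.

By assumption, there are $0<\delta<1-1/q$ and $R>1-h(\delta)$ such that, for infinitely many $m$, some code $C\subseteq\Sigma^m$ has distance at least $\delta m$ and size $q^{Rm+o(m)}$. Throughout, $m$ is a sufficiently large member of this sequence.

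*Step 1: The critical radius.* The functions $\nu_m(x)=\frac1m\log_q|\mathcal B_{xm}(C)|$ are bounded and nondecreasing on $[0,\delta]$. By Helly's selection theorem, we may assume that they converge pointwise to some $\nu$. The inequality $|\mathcal B_{a+b}(C)|\le|\mathcal B_a(C)|V(m,b)$, for integers $a,b\ge0$, shows that $\nu$ is continuous. By monotonicity, the convergence is then uniform. Define
$$\mu(x)\triangleq R+h(x)-\nu(x)\ge0.$$
Balls of radius less than $\delta m/2$ around the codewords are disjoint, so $\mu(\delta/2)=0$. Also, $\mu(\delta)>0$ because $\nu\le1$. Let $\alpha\in[\delta/2,\delta)$ be the largest zero of $\mu$, and put
$$\sigma=\frac{\delta-\alpha}2,\quad\rho=\lfloor\alpha m\rfloor,\quad s=\lfloor\sigma m\rfloor,\quad N=m+s,\quad U=\mathcal B_\rho(C).$$
Then $s\le\rho$ and $|U|=|C|V(m,\rho)q^{-o(m)}$.

For $j\le\rho$, we have $V(m,j-1)\le\theta V(m,j)$, where $\theta=\alpha/((1-\alpha)(q-1))<1$. We can therefore choose an integer $g=o(m)$, with $g\ge m/\sqrt{\log m}$, such that
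$$\frac{|C|V(m,\rho-g)}{|U|}=o(1),\qquad\frac{|C|V(m,\rho+3g)}{|U|}=q^{o(m)}.\tag{6}$$
Note that $\rho+s+3g<\delta m$.

*Step 2: Overlap beyond the critical radius.* Let $F=\mathcal B_{\rho+s+3g}(C\times\{0^s\})\subseteq\Sigma^N$. We claim that, for some constant $0<\varepsilon<R$,
$$\max\big\{|F|,\ |C|V(N,\rho+3g)\big\}\le\Phi\triangleq q^{-4\varepsilon m}|C|V(N,\rho+s).\tag{7}$$
For the second term, this holds because $h$ is strictly increasing below $1-1/q$.

For the first, put $\psi(y)=\sigma h(y/\sigma)+R+h(\alpha+\sigma-y)$ for $y\in[0,\sigma]$. Splitting the distance between the first $m$ and the last $s$ coordinates gives
$$|C|V(N,\rho+s)\ge\max_{0\le i\le s}|C|V(s,i)V(m,\rho+s-i)=q^{m\max\psi+o(m)},$$
$$|F|\le\sum_{i=0}^sV(s,i)\,|\mathcal B_{\rho+s+3g-i}(C)|=q^{m\max_y[\psi(y)-\mu(\alpha+\sigma-y)]+o(m)}.$$
Let $y^*$ attain the last maximum. If $y^*<\sigma$, then $\mu(\alpha+\sigma-y^*)>0$. If $y^*=\sigma$, then $\psi(y^*)<\psi((1-1/q)\sigma)$. Either way, that maximum is less than $\max\psi$, which proves (7).

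Define
$$K=\lceil q^{N-\varepsilon m}/\Phi\rceil,\qquad M=2\lceil K|C|q^{-\varepsilon m}\rceil.$$
Since $\varepsilon<R$, we have $M\to\infty$ and
$$(K-1)\Phi\le q^{N-\varepsilon m},\qquad M\le3K|C|q^{-\varepsilon m},\qquad M\,V(N,\rho+s)\ge q^{N+2\varepsilon m}.\tag{8}$$

*Step 3: Random segments.* Partition $U$ into cells $U_c$, $c\in C$, by assigning each point to a codeword within distance $\rho$. Choose independent uniform translations $v_1,\dots,v_K\in\Sigma^N$, and let $\bar v_k$ denote the first $m$ symbols of $v_k$.

Independently for each $i\in\mathbb Z_M$, choose a uniform word $u_i\in\Sigma^m$ and an independent *station* $(k_i,c_i,a_i,b_i)$ as follows.

- The label $k_i$ is uniform on $\{1,\dots,K\}$ and independent of the rest.
- The codeword $c_i$ equals $c$ with probability $|U_c|/|U|$.
- Given $c_i$, the words $a_i$ and $b_i$ are independent and uniform on $U_{c_i}$.

Thus each of $a_i$ and $b_i$ is uniform on $U$.

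Split the $m$ coordinates into $\lceil2/\alpha\rceil$ blocks of size at most $\rho$. The *route* from one word to another is the list of words, including both ends, obtained by copying the blocks of the second word one at a time. Write $[z,k]=v_k+(z,1^s)$. The list $G_i$ has the following entries, in order:

1. $[z,k_{i-1}]$ for $z$ on the route from $b_{i-1}$ to $u_i-\bar v_{k_{i-1}}$;
2. $[z,k_i]$ for $z$ on the route from $u_i-\bar v_{k_i}$ to $a_i$;
3. $[c_i,k_i]$, and then the peak $\ell_i=v_{k_i}+(c_i,0^s)$.

Entries of the first kind belong to station $i-1$, and the others to station $i$. Each entry carries the label of its station. Its *core* is the word $z$ or $c_i$ in its definition.

Each list has $O(1)$ entries, and consecutive entries are within distance $\rho$. In particular, the two entries where the routes meet both begin with $u_i$, so they differ in at most $s$ positions. The first entry of $G_{i+1}$ is within $\rho+s$ of $\ell_i$.

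*Step 4: Avoiding conflicts.* We call the following events bad.

- (B1) An entry with label $k$ lies in $F+v_{k'}$ for some $k'\ne k$.
- (B2) Two entries of different lists have different labels and are within distance $\rho+3g$.
- (B3) Two entries of different lists and different stations have equal labels, and their cores are within distance $\rho+3g$.
- (B4) Two entries of different lists belong to the same station, and their cores are within distance $\rho-g$.

We bound their probabilities for a fixed entry or pair of entries.

For (B1), given the labels, the entry is independent of $v_{k'}$. By (7) and (8), the probability is at most $(K-1)|F|/q^N\le q^{-\varepsilon m}$.

For (B2), condition on different labels, and let the second entry lie in $G_j$ with label $k'$. The randomness of $u_j$ and $v_{k'}$ makes it uniform on $\Sigma^N$, and the first entry depends on neither. The probability is at most
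$$\frac{K-1}K\cdot\frac{V(N,\rho+3g)}{q^N}\le\frac1{K|C|}.$$

For the other two events, we use a simple fact. Replacing fixed coordinates of a random word by independent uniform symbols cannot increase its largest point probability.

For (B3), the labels agree with probability $1/K$. Given all labels and translations, the two cores are independent. A core on a route takes each value with probability at most $1/|U|$. Two cores that are both codewords are within distance $\rho+3g$ only if they are equal, which has probability at most $V(m,\rho)/|U|$. By (6), the probability of (B3) is at most
$$\frac{V(m,\rho+3g)}{K|U|}=\frac{q^{o(m)}}{K|C|}.$$

For (B4), one entry lies in $G_i$ and the other on the first route of $G_{i+1}$. Given $c_i$ and the first core, the second core takes each value with probability at most $1/|U_{c_i}|$. Averaging over $c_i$ bounds the probability by $|C|V(m,\rho-g)/|U|$, which is $o(1)$ by (6).

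A given list is involved in $O(1)$ events of types (B1) and (B4), and in $O(M)$ events of the other types. By (8), the sum of their probabilities is $o(1)$. We can therefore fix the translations so that this sum, conditioned on them, is at most $1/24$ for $G_1$. By cyclic symmetry, the same then holds for every list.

We apply the local lemma in the following form (Alon and Spencer, 2016, Lemma 5.1.1, with weights twice the probabilities). Suppose that each event is mutually independent of all events outside a family that contains it and has total probability at most $1/4$. Then, with positive probability, none of the events occurs.

With the translations fixed, $G_i$ shares random variables only with $G_{i-1}$ and $G_{i+1}$. For each bad event, the required family can thus be taken to consist of the events involving one of at most six lists. Its total probability is at most $6/24$. Fix an outcome in which no bad event occurs.

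*Step 5: The circuit.* Let $x$ and $y$ be entries of different lists. Put $t=-g$ if they belong to the same station, and $t=3g$ otherwise. We claim that
$$d(x,y)>\rho+t,\qquad\text{and}\qquad d(x,y)>\rho+s+t\ \text{ if $x$ is a peak}.\tag{9}$$
If the labels differ, this follows from the absence of (B2) and (B1), respectively. If they agree, the cores are more than $\rho+t$ apart, by the absence of (B3) and (B4). When exactly one entry is a peak, the last coordinates contribute a further $s$. When both are peaks, the cores are distinct codewords and so are more than $\rho+s+3g$ apart. This proves (9).

Append $0^{2g}$ to the entries of the even-numbered lists and $1^{2g}$ to the others. The length is now $n=N+2g$. Delete closed subwalks within each list, so that no point is repeated. Steps within a list still have length at most $\rho$.

Entries of different lists that belong to the same station lie in consecutive lists. Since $M$ is even, their distance has grown by $2g$. Hence (9) gives (C1), and it gives (C3) with $r=\rho+s+g+1$. Furthermore, $d(\ell_i,\ell_i^+)\le\rho+s+2g$, while no entry outside $G_i\cup G_{i+1}$ belongs to station $i$. So (9) also gives (C2).

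The margin is large enough for Lemma 3 to apply to both algorithms. By (8),
$$W(n)\ge\tfrac1{16}M\,V(n,\rho+s)\ge\tfrac1{16}q^{N+2\varepsilon m}\ge q^{n+\varepsilon m}.$$
As $n\le2m$, we conclude that $\beta_q\ge q^{1+\varepsilon/2}>q$. □

Combining Theorem 6 with (3) gives an unconditional statement.

**COROLLARY 2:** *If $q\ge49$ is a square prime power, then $\beta_q>q$ for both algorithms.*

## 7 Conclusions

Memory that is cleared at each improvement reduces the worst-case expected runtime of the (1+1) EA from $\Theta(n^n)$ to $O(2.31^n)$. It does not, however, keep either algorithm within a polynomial factor of exhaustive search. The loss is superpolynomial on bit strings, and its growth rate tends to 2 as the alphabet grows. Our hard functions are artificial and have superpolynomially many fitness values. The latter is unavoidable, since one stage never takes more than $q^n$ evaluations.

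We have not determined the binary growth rate, which satisfies $2\le\beta_2<2.31$. By Theorem 6, deciding whether $\beta_2=2$ is the same problem as deciding whether the binary GV bound is asymptotically tight. It also remains open whether the upper bound $\beta_q\le q^{1+\gamma_q}$ is attained when $\gamma_q>0$.
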